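\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\oS}{\overline{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Minimax Regret of the Multinomial Logit Bandit\\ with Linear Utility Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multinomial logit (MNL) bandit, a player shows at most $K$ out of $N$ items to each of $T$ users and collects the reward of the item that the user picks. For item utilities that are linear in $d$-dimensional features, Ou, Li, Zhu and Jin (2018) proved a regret bound of $O(dK\sqrt T\log^2T)$. In this paper, we determine the minimax regret of their model up to a universal constant. We give an algorithm, called \textbf{TMB}, whose regret is at most a constant times
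\[
\min\left\{T,\ \sqrt{dT\,\min\Big\{d,\ \log\frac{eN}{\max\{K,d\}}\Big\}}\right\},
\]
and we prove a matching lower bound for every $T$, every $3\le d\le N$ and every $K\le N/4$. The upper bound has no additive term and no logarithm of $T$, and it does not grow with $K$. It also needs no bound on the features, the parameter or the utilities.
\end{abstract}

\section{Introduction}\label{sec:intro}
A multi-armed bandit player must learn which action is best while paying for each mistake. In the MNL-Bandit problem~\cite{rss,agrawal19}, an action is a subset of at most $K$ of $N$ items, and the user picks at most one of them according to a multinomial logit model. Items compete for the user, so adding an item can lower the expected reward. When the $N$ utilities are unrelated, the regret over $T$ rounds is $\tilde\Theta(\sqrt{NT})$~\cite{agrawal19,chenwang}, which is too large for big catalogs.

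Ou et al.~\cite{ou} assumed that the utilities are linear in known $d$-dimensional features. Their algorithm, LUMB, has regret $O(dK\sqrt T\log^2T)$ for every $N$. This leaves three questions. Is the factor $K$ necessary, given that it is absent without features? Can $d$ be replaced by about $\sqrt d$ when $N$ is not exponentially large? Which logarithms belong to the problem, and which to the analysis?

We answer all three. Write
\[
\Lambda=\log\frac{eN}{\max\{K,d\}} .
\]
Our contributions are the following.
\begin{itemize}
\item We propose TMB (Target-based MNL-Bandit) and prove that its regret is $O\big(\sqrt{dT\min\{d,\Lambda\}}\big)$. This improves the bound of~\cite{ou} by a factor of at least $K\log^2T$, and by a further $\sqrt{d/\Lambda}$ when $\Lambda<d$. The norm assumptions of~\cite{ou} are not needed.
\item We prove a matching lower bound, on instances that satisfy those norm assumptions and have equal rewards. The dependence on all of $N,d,K,T$ is therefore tight, including the argument of the logarithm.
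\end{itemize}

Section~\ref{sec:related} discusses earlier work and the ideas we take from it. Sections~\ref{sec:form} and~\ref{sec:algo} describe the model and the algorithm. Section~\ref{sec:regret} contains both bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Related Work}\label{sec:related}
For linear bandits with $N$ fixed arms, Bubeck et al.~\cite{bck} obtain regret $O(\sqrt{dT\log N})$ by mixing exponential weights with an exploration design. Ito~\cite{ito} reduces the logarithm to the order of $\log(eN/d)$, and a lower bound of that order for losses that react to past feedback appears in~\cite{drift}. Wang~\cite{wang} obtains $O(d\sqrt T)$ for every fixed action set by phased elimination. That analysis charges the failure of a phase at the accuracy of the phase, and we use the same accounting twice. These results do not apply directly here, since the reward of a subset is not linear and there are about $N^K$ subsets.

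In combinatorial semi-bandits the reward is a sum over the selected items. Wen et al.~\cite{wen} study linear features, with regret polynomial in $K$. Zimmert et al.~\cite{zlw} use a hybrid regularizer that is steep at both ends of $[0,1]$, and bound part of the variance by the regret itself. Our regularizer and our variance bound follow that idea.

For the MNL-Bandit without features, Rusmevichientong et al.~\cite{rss} use the fact that reaching a given reward level is a linear condition on the subset. Agrawal et al.~\cite{agrawal19} introduce epochs and prove regret $\tilde O(\sqrt{NT})$, and Chen and Wang~\cite{chenwang} prove $\Omega(\sqrt{NT})$ for $K\le N/4$. Chen et al.~\cite{cwz} search for the optimal reward level by trisection when $K=N$. The work closest to ours is~\cite{ou}, and we know of no later improvement for its model. Later papers with features take $v_i=\exp(\theta^{*\top}x_i)$ and let the features change over time. There, Lee and Oh~\cite{leeoh} obtain the leading term $\tilde O(d\sqrt T)$, and Han et al.~\cite{han} obtain $\tilde O(\sqrt{dT\log N})$; see also~\cite{ohiyengar,zhang}. Both bounds carry further logarithms and an additive term that depends on the curvature of the model. Since the models differ, those results and ours do not imply each other.

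We adapt four more tools. Our exploration design is a variant of $\ell_1$ Lewis weights~\cite{lewis,cohenpeng}. Our sampling routine is modeled on Huber's Bernoulli factory~\cite{huber}. The shortfall in Eq.~\eqref{eq:short} is known as satisficing regret~\cite{feng}. The lower bound uses DeVore's nearly orthogonal vectors~\cite{devore}. All the properties we need are proved below.

\section{Problem Formulation}\label{sec:form}
Each item $i\in\{1,\dots,N\}$ has a known reward $r_i$, a known feature vector $x_i\in\mathbb R^d$, and utility $v_i=\theta^{*\top}x_i\ge0$, where $\theta^*$ is unknown. We take $1\le K\le N$ and $1\le d\le N$; the latter can be arranged by passing to the span of the features. Hence $\Lambda\ge1$. For a vector $v$ and a subset $S$, let $v(S)=\sum_{i\in S}v_i$.

In round $t$ the player offers a subset $\oS_t$ of at most $K$ items. The user chooses $c_t\in\oS_t\cup\{0\}$, where $0$ stands for no item, with
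\[
\Prb(c_t=i\mid \oS_t,\text{ the past})=\frac{v_i}{1+v(\oS_t)},\qquad v_0=1,\quad r_0=0 .
\]
The expected reward of $S$ is $R(S)=\sum_{i\in S}r_iv_i/(1+v(S))$. Let $S^*$ maximize it subject to $|S|\le K$, and let $R^*=R(S^*)$. The player knows $T$, may randomize, and has regret
\[
\Reg(T)=\E\sum_{t=1}^T\big(R^*-R(\oS_t)\big)=\E\sum_{t=1}^T\big(R^*-r_{c_t}\big).
\]

We will first solve an easier problem, in which a \emph{target} $\lambda\in[0,1]$ is given. The aim there is to keep the \emph{shortfall}
\begin{equation}\label{eq:short}
\Sh(\lambda,n)=\E\sum_{t=1}^n\big(\lambda-R(\oS_t)\big)_+
\end{equation}
small whenever $\lambda\le R^*$. For a fixed target, define
\[
z_i=(r_i-\lambda)_+\,x_i,\qquad u_i=\theta^{*\top}z_i=(r_i-\lambda)_+\,v_i,\qquad S^+=\{i\in S:r_i>\lambda\}.
\]
The discounted utilities $u_i$ are again linear in known features, and
\begin{equation}\label{eq:level}
\lambda-R(S^+)=\frac{\lambda-u(S)}{1+v(S^+)} .
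\end{equation}
Let $\cP=\{p\in[0,1]^N:\sum_ip_i\le K\}$. Its vertices are the indicator vectors of the feasible subsets. So for each $p\in\cP$ we can draw a feasible subset with $\Prb(i\in S)=p_i$, which we write as $S\sim p$. Let $u^*=\max_{p\in\cP}\ip pu$, let $p^*$ be a vertex attaining this maximum, and let $F=\max\{1,u^*\}$.

\section{Algorithm}\label{sec:algo}
TMB has three layers. The first turns user choices into estimates of $u$. The second uses these estimates to reach a given target. The third searches for the right target. We assume that the convex programs below are solved exactly.

\subsection{Estimation of Linear Utility Function}
A \emph{step on $S$ with rate $\rho\in(0,1]$} offers $S^+$ repeatedly. Whenever an item $i$ is chosen, the player marks that choice with probability $\rho(r_i-\lambda)$. The step ends at the first choice that is marked or equal to $0$, and this choice is its \emph{outcome}. Thus
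\begin{equation}\label{eq:step}
\Prb(\text{outcome}=0)=\frac1{1+\rho u(S)},\qquad
\Prb(\text{outcome}=i)=\frac{\rho u_i}{1+\rho u(S)}\quad(i\in S).
\end{equation}
An \emph{epoch} on $S$ takes steps with rate $1$ until the outcome is $0$. As in~\cite{agrawal19,ou}, the number $Y_i$ of outcomes equal to $i$ has mean $u_i$ for $i\in S$, and $\sum_iY_i$ is geometric with mean $u(S)$.

These counts are unbounded, which one of our two learners cannot tolerate. It uses a \emph{visit} instead (Algorithm~\ref{alg:visit}). The first part of a visit reports at most one item, with probability exactly linear in its utility unless $u(S)$ is large. The second part may go on forever, but only if $S^+$ already meets the target.

\begin{algorithm}[t]
\caption{A visit to $S$}\label{alg:visit}
\begin{algorithmic}[1]
\State $m\gets1$, $\rho\gets1/32$
\For{stage $j=1,2,\dots$}
\While{$0<m<2^j$}
\State take a step with rate $\rho$; add $1$ to $m$ if the outcome is $0$, and subtract $1$ otherwise
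\EndWhile
\State if $m=0$, let $I$ be the last outcome and leave the loop
\State with probability $3/4$, let $I=0$ and leave the loop
\State $\rho\gets 4^{1/m}\rho$
\EndFor
\State report $I$
\State take steps with rate $1/2$ until, among these steps, zero outcomes outnumber the others
\end{algorithmic}
\end{algorithm}

Exploration is guided by a design. Let $\cQ\subseteq\cP$ be a nonempty polytope. Call $i$ \emph{active} if $p_i>0$ for some $p\in\cQ$, and let $E$ be the span of the active $z_i$. A \emph{design} for $\cQ$ is a point $\pi\in\cQ$ together with weights $w_i\ge1/K$ such that $G=\sum_i\pi_iz_iz_i^\top/w_i$ is invertible on $E$ and
\begin{equation}\label{eq:design}
\ip pw\le2\quad\text{for all }p\in\cQ,\qquad
z_i^\top G^{-1}z_i\le d\,w_i^2\quad\text{for all active }i .
\end{equation}
Lemma~\ref{lem:design} constructs one from the features alone. All inverses are taken on $E$. If $E=\{0\}$, the estimates below are zero.

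\subsection{Reaching a Target}
Both learners take a target $\lambda$ and a number of rounds $n$, and are interrupted after $n$ rounds.

\paragraph{\textsc{Leader}, used when $\Lambda\le d$.}
For $s\in[0,1]$ let
\[
a(s)=s(1-s),\qquad \gamma(s)=1+\sqrt{a(s)d/K},\qquad
\phi(s)=\int_{K/(2N)}^{s}\frac{s-y}{a(y)\gamma(y)}\,dy .
\]
The function $\phi$ is continuous and nonnegative, and $\phi''=1/(a\gamma)$. Let $(\pi,w)$ be a design for $\cP$, and set
\[
\epsilon=\min\big\{1/2,\sqrt{d\Lambda/n}\big\},\qquad \eta=\frac{\epsilon}{12d},\qquad \Psi(p)=\frac1\eta\sum_iw_i\phi(p_i).
\]
For $p\in\cP\cap(0,1)^N$ put $a_i=a(p_i)$, $\gamma_i=\gamma(p_i)$, and
\begin{equation}\label{eq:est}
\begin{aligned}
q_i&=(1-\epsilon)p_i+\epsilon\pi_i, & h_i&=(1-\epsilon)a_i+\epsilon\pi_i,\\
H&=\sum_i\frac{h_i}{w_i}z_iz_i^\top, & g^{(i)}_j&=\frac{h_i}{q_iw_i}\,z_j^\top H^{-1}z_i .
\end{aligned}
\end{equation}
Also put $g^{(0)}=0$. In iteration $l=1,\dots,n$, the learner computes
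\begin{equation}\label{eq:ftrl}
p^l=\argmax_{p\in\cP}\Big\{\sum\nolimits_{k<l}\ip p{g^k}-\Psi(p)\Big\}
\end{equation}
and evaluates Eq.~\eqref{eq:est} at $p^l$. It draws $S_l\sim q$, visits $S_l$, and sets $g^l=g^{(I)}$ for the reported $I$.

\paragraph{\textsc{Eliminate}, used when $\Lambda>d$.}
Let $J=\max\{0,\lfloor\log_2(\sqrt n/d)\rfloor\}$ and $\cQ_0=\cP$. Phase $k=0,\dots,J$ has accuracy $\epsilon_k=2^{-k}$ and consists of $m_k=\lceil n2^{-4(J-k)/3}\rceil$ epochs. It takes a design $(\pi,w)$ for $\cQ_k$ and runs each epoch on a fresh $S\sim\pi$. Let $\hat\theta$ be the average over these epochs of
\[
\xi=G^{-1}\sum\nolimits_{i\in S}Y_iz_i/w_i .
\]
With $\hat u_i=\hat\theta^\top z_i$ and $\hat u^*=\max_{p\in\cQ_k}\ip p{\hat u}$, the next polytope is
\[
\cQ_{k+1}=\big\{p\in\cQ_k:\ip p{\hat u}\ge\hat u^*-\tfrac14\epsilon_k\max\{1,\hat u^*\}\big\}.
\]

\subsection{Search for the Target}
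Let $D=C_0\,d\min\{d,\Lambda\}$ for a large universal constant $C_0$. A \emph{trial} $(\lambda,n)$ runs a fresh copy of the learner. It stops and \emph{fails} as soon as the sum of $\lambda-r_{c_t}$ over its rounds exceeds $10\sqrt{Dn}$. Otherwise it \emph{passes} after $n$ rounds. Algorithm~\ref{alg:tmb} locates $R^*$ with short trials and then spends the remaining rounds on long ones.

\begin{algorithm}[t]
\caption{Target-based MNL-Bandit (interrupted after $T$ rounds)}\label{alg:tmb}
\begin{algorithmic}[1]
\State $\delta\gets\sqrt{D/T}$, $\mu_0\gets0$, $\ell_k\gets(2/3)^k$ for all $k$, $L\gets\min\{k\ge0:\ell_k\le\delta\}$
\For{$k=0,\dots,L-1$}
\State run $8(L-k)$ trials $(\mu_k+2\ell_k/3,\ n_k)$, where $n_k=\lceil33^2D/\ell_k^2\rceil$
\State $\mu_{k+1}\gets\mu_k+\ell_k/3$ if more than half of them pass, and $\mu_{k+1}\gets\mu_k$ otherwise
\EndFor
\State for $j=0,1,\dots$, run the trial $\big((\mu_L-j\delta)_+,\ T\big)$, until one passes
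\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}
We need only one assumption. Throughout, $c$ and $C$ denote positive universal constants whose values may change from line to line.
\begin{assumption}\label{as}
$0\le r_i\le1$ for every item $i$.
\end{assumption}
We state the two results now and prove them in Sections~\ref{sec:upper} and~\ref{sec:lower}.
\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as}, for all $N,d,K,T$, Algorithm~\ref{alg:tmb} satisfies
\[
\Reg(T)\le C\min\Big\{T,\sqrt{dT\min\{d,\Lambda\}}\Big\}.
\]
\end{theorem}
\begin{theorem}\label{thm:lower}
Let $3\le d\le N$, $K\le N/4$ and $T\ge1$. For every policy there is an instance with $r_i=1$ and $\|x_i\|\le1$ for all $i$, and $\|\theta^*\|\le1$, on which
\[
\Reg(T)\ge c\min\Big\{T,\sqrt{dT\min\{d,\Lambda\}}\Big\}.
\]
\end{theorem}
The proof of Theorem~\ref{thm:upper} follows the three layers of the algorithm. We control the estimates of $u$, deduce shortfall bounds for the two learners, and convert these into a regret bound.

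\subsection{Analysis of Utility}
\begin{lemma}\label{lem:design}
Every nonempty polytope $\cQ\subseteq\cP$ has a design.
\end{lemma}
The proof is in Appendix~\ref{app:design}. A design gives every feasible subset constant total weight. This is what removes the factor $K$.

Call a subset $S$ \emph{rich} if $u(S)>4$.
\begin{lemma}\label{lem:visit}
A visit to $S$ almost surely reports some $I\in S\cup\{0\}$. Moreover:
\begin{enumerate}
\item[(a)] $\Prb(I=i)\le u_i/32$ for $i\in S$, with equality if $S$ is not rich;
\item[(b)] if $u(S)\le1$, the expected number of steps is at most $9$;
\item[(c)] if $S$ is rich, the visit never ends with probability at least $1/2$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:visit}. The next lemma is the main estimate. The weights $w_i$ were chosen without knowing which items are noisy. Part (c) shows that the excess variance is controlled by the current suboptimality of the learner.

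\begin{lemma}\label{lem:est}
Let $p\in\cP\cap(0,1)^N$ and $Q_p(g)=\sum_ja_j\gamma_jg_j^2/w_j$. The vectors in Eq.~\eqref{eq:est} satisfy
\begin{enumerate}
\item[(a)] $\sum_iq_iu_i\,g^{(i)}=u$;
\item[(b)] $\gamma_j|g^{(i)}_j|\le2dw_j/\epsilon$ for all $i,j$;
\item[(c)] $\sum_iq_iu_i\,Q_p(g^{(i)})\le12du^*+\frac{4d}\epsilon\big(u^*-\ip pu\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\sum_ih_iu_iz_i/w_i=H\theta^*$.

The matrix with entries $P_{ij}=\sqrt{h_ih_j/(w_iw_j)}\,z_i^\top H^{-1}z_j$ is an orthogonal projection of rank at most $d$. Hence $\sum_jP_{ij}^2=P_{ii}\le1$ and $\sum_iP_{ii}\le d$. Put $\sigma_i=(z_i^\top H^{-1}z_i)^{1/2}/w_i$. From $H\succeq\epsilon G$, Eq.~\eqref{eq:design} and $w_i\ge1/K$,
\begin{equation}\label{eq:sigma}
\sigma_i^2\le d/\epsilon,\qquad h_i\sigma_i^2=P_{ii}/w_i\le K .
\end{equation}
Note also that $a_i/2\le h_i\le q_i\le1$. Therefore $|g^{(i)}_j|\le w_j\sigma_i\sigma_j$ and $\gamma_j\sigma_j\le\sqrt{d/\epsilon}+\sqrt{2d}\le2\sqrt{d/\epsilon}$. This proves (b).

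For (c), the inequality $a_j\le2h_j$ gives $q_iQ_p(g^{(i)})\le2\beta_i$, where
\[
\beta_i=\frac{h_i}{q_iw_i}\sum_j\gamma_jP_{ij}^2 .
\]
We bound the $\beta_i$ in total and individually. By Cauchy--Schwarz and $\sum_ja_j\le K$,
\begin{equation}\label{eq:total}
\sum_i\beta_i\le K\sum_j\gamma_jP_{jj}\le K\Big(d+\sqrt{d/K}\,\sqrt K\,\sqrt d\Big)=2Kd .
\end{equation}
Next, $h_i=(1-p_i)q_i+\epsilon\pi_ip_i$ and $p_i\le2q_i$, so $h_i/q_i\le1-p_i+2\epsilon\pi_i$. Using Eq.~\eqref{eq:sigma} and $\min\{d/\epsilon,K\}\le\sqrt{Kd/\epsilon}$,
\begin{equation}\label{eq:each}
\beta_i\le\frac{h_i}{q_i}\Big(1+\sqrt{d/K}\Big)\min\{d/\epsilon,K\}\le\frac{2d}\epsilon\,(1-p_i+2\epsilon\pi_i).
\end{equation}
Let $\nu$ be the $K$-th largest entry of $u$. Then $u^*=K\nu+\sum_i(u_i-\nu)_+$ and $\ip pu\le K\nu+\sum_ip_i(u_i-\nu)_+$. It follows that $K\nu\le u^*$ and $\sum_i(1-p_i)(u_i-\nu)_+\le u^*-\ip pu$. By Eqs.~\eqref{eq:total} and~\eqref{eq:each},
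\[
\sum_i\beta_iu_i\le\nu\sum_i\beta_i+\sum_i\beta_i(u_i-\nu)_+\le2du^*+\frac{2d}\epsilon\big(u^*-\ip pu\big)+4d\ip\pi u .
\]
Since $\ip\pi u\le u^*$, this proves (c).
\end{proof}

\subsection{Analysis of Reward}
We first express the shortfall through the discounted utilities.
\begin{lemma}\label{lem:cost}
Let $\lambda\le R^*$. The expected sum of $(\lambda-R(\oS_t))_+$ is at most $(u^*-u(S))/F$ over an epoch on $S$, and at most $9(u^*-u(S))/F$ over a visit to $S$.
\end{lemma}
\begin{proof}
If $u(S)\ge\lambda$, every term is zero by Eq.~\eqref{eq:level}. Suppose that $u(S)<\lambda\le1$. An epoch lasts $1+v(S^+)$ rounds in expectation, and a step lasts no longer. By Eq.~\eqref{eq:level} and Lemma~\ref{lem:visit}(b), the two sums are at most $\lambda-u(S)$ and $9(\lambda-u(S))$. Moreover,
\[
u^*\ge\sum\nolimits_{i\in S^*}(r_i-\lambda)v_i=R^*+(R^*-\lambda)v(S^*)\ge\lambda .
\]
If $u^*\le1$, this gives $\lambda-u(S)\le(u^*-u(S))/F$. If $u^*>1$, then $\lambda-u(S)\le1-u(S)/u^*$, which is the same bound.
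\end{proof}

The next lemma is the usual inequality for following the regularized leader, worked out for our regularizer. Its proof is in Appendix~\ref{app:ftrl}.
\begin{lemma}\label{lem:ftrl}
The points in Eq.~\eqref{eq:ftrl} lie in $(0,1)^N$. If $3\eta\gamma(p^l_j)|g^l_j|\le w_j$ for all $j$ and all $l\le\tau$, then
\[
\sum_{l\le\tau}\ip{p^*-p^l}{g^l}\le\frac{12\Lambda}\eta+\frac{3\eta}2\sum_{l\le\tau}Q_{p^l}(g^l).
\]
\end{lemma}

\begin{lemma}\label{lem:leader}
If $\lambda\le R^*$, then \textsc{Leader} has $\Sh(\lambda,n)\le C\sqrt{d\Lambda n}$.
\end{lemma}
\begin{proof}
The shortfall is at most $n$, so we may assume $n\ge4d\Lambda$. Then $\epsilon=\sqrt{d\Lambda/n}$. Let the learner run without interruption, and let $\tau\le n$ be the number of visits that it begins. These visits cover the first $n$ rounds, and each of them reports a value. The event $\{l\le\tau\}$ is determined by the complete records of the visits before $l$. We write $\E_l$ and $\Prb_l$ for conditioning on those records. By Lemma~\ref{lem:visit}(c), each visit to a rich subset is the last one with probability at least $1/2$. The expected number of such visits is thus at most $2$.

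Put $\Delta_l=u^*-\ip{p^l}u\ge0$. By Lemma~\ref{lem:est}(b) and Eq.~\eqref{eq:design}, $|\ip{p^*-p^l}{g^{(i)}}|\le8d/\epsilon$ for every $i$. If $32\Prb(I=i\mid S_l)$ were always equal to $u_i$ for $i\in S_l$, Lemma~\ref{lem:est}(a) would give $32\E_l\ip{p^*-p^l}{g^l}=\Delta_l$. By Lemma~\ref{lem:visit}(a), the differences $u_i-32\Prb(I=i\mid S_l)$ are nonnegative, sum to at most $u^*$ over $S_l$, and vanish unless $S_l$ is rich. Hence
\[
32\,\E_l\ip{p^*-p^l}{g^l}\ge\Delta_l-\frac{8du^*}\epsilon\,\Prb_l(S_l\text{ is rich}).
\]
Lemmas~\ref{lem:visit}(a) and~\ref{lem:est}(c) also give
\[
32\,\E_lQ_{p^l}(g^l)\le12du^*+4d\Delta_l/\epsilon .
\]
The hypothesis of Lemma~\ref{lem:ftrl} holds by Lemma~\ref{lem:est}(b). Take expectations in that lemma, multiply by $32$, and substitute $\eta=\epsilon/(12d)$. For $\Sigma=\E\sum_{l\le\tau}\Delta_l$ we obtain
\[
\Sigma-\frac{16du^*}\epsilon\le\frac{4608\,d\Lambda}\epsilon+\frac32\epsilon nu^*+\frac\Sigma2 .
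\]
So $\Sigma\le CF\sqrt{d\Lambda n}$. Finally, $\E_l[u^*-u(S_l)]\le\Delta_l+\epsilon u^*$, and Lemma~\ref{lem:cost} yields $\Sh(\lambda,n)\le9(\Sigma+\epsilon nu^*)/F\le C\sqrt{d\Lambda n}$.
\end{proof}

\begin{lemma}\label{lem:elim}
If $\lambda\le R^*$, then \textsc{Eliminate} has $\Sh(\lambda,n)\le Cd\sqrt n$.
\end{lemma}
The proof is in Appendix~\ref{app:elim}.

\subsection{Upper Bound of Regret}\label{sec:upper}
The last step works for any learner and does not use the MNL model.
\begin{lemma}\label{lem:search}
Let $D\ge1$, and suppose the learner has $\Sh(\lambda,n)\le\sqrt{Dn}$ for all $n$ and all $\lambda\in[0,R^*]$. Then Algorithm~\ref{alg:tmb} has $\Reg(T)\le C\sqrt{DT}$.
\end{lemma}
\begin{proof}
We may assume $T>D$, so that $2\delta/3<\ell_L\le\delta$.

\emph{A single trial.} Let the learner of a trial $(\lambda,n)$ run for all $n$ rounds, and put $M_t=\sum_{s\le t}(R(\oS_s)-r_{c_s})$. This is a martingale with $\E M_n^2\le n/4$, so $\Prb(\max_t|M_t|\ge y\sqrt n)\le1/(4y^2)$.

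If $\lambda\le R^*$, failure requires $\sum_t(\lambda-R(\oS_t))_+>8\sqrt{Dn}$ or $\max_tM_t>2\sqrt n$. This has probability at most $1/8+1/16<1/4$. If $\lambda\ge R^*+11\sqrt{D/n}$, passing requires $M_n\le-\sqrt n$, which has probability at most $1/4$. For every $\lambda$, the stopping rule ensures that the first $t$ rounds of the trial satisfy
\begin{equation}\label{eq:trial}
\sum_{s\le t}(R^*-r_{c_s})\le t(R^*-\lambda)_++11\sqrt{Dn}.
\end{equation}
The right side is nonnegative and nondecreasing in $t$. We may therefore let Algorithm~\ref{alg:tmb} run to its end and also charge the trials that the horizon cuts off.

\emph{The search.} The intervals $\mathcal I_k=[\mu_k,\mu_k+\ell_k]$ are nested, and $R^*\in\mathcal I_0$. Suppose $R^*\in\mathcal I_k\setminus\mathcal I_{k+1}$, and let $\lambda=\mu_k+2\ell_k/3$. Then either $R^*>\lambda$ and at least half of the trials failed, or $R^*<\lambda-\ell_k/3\le\lambda-11\sqrt{D/n_k}$ and at least half passed. By Hoeffding's inequality, this has probability at most $e^{-(L-k)}$. In that event, $|R^*-\mu_j|\le\ell_k$ still holds for all $j\ge k$. Thus, for $j\le L$,
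\begin{equation}\label{eq:mu}
\E|R^*-\mu_j|\le\ell_j+\sum_{k<j}e^{-(L-k)}\ell_k\le\ell_j+\ell_L\sum_{s\ge1}\Big(\frac3{2e}\Big)^s\le3\ell_j .
\end{equation}
By Eq.~\eqref{eq:trial}, the search contributes at most
\[
\sum_{k<L}8(L-k)\big(3n_k\ell_k+11\sqrt{Dn_k}\big)\le\frac{CD}{\ell_L}\sum_{s\ge1}s\Big(\frac23\Big)^s\le C\sqrt{DT}.
\]

\emph{The long trials.} Let $j^*$ be the index of the one that passes. Each trial with $j\ge|R^*-\mu_L|/\delta$ has a target of at most $R^*$, so it passes with probability at least $3/4$. By Eq.~\eqref{eq:mu}, $\E j^*\le5$. At most $T$ rounds of these trials fall within the horizon. By Eq.~\eqref{eq:trial}, they contribute at most
\[
\E\Big[T\big(|R^*-\mu_L|+j^*\delta\big)+11(j^*+1)\sqrt{DT}\Big]\le C\sqrt{DT}.\qedhere
\]
\end{proof}
By Lemmas~\ref{lem:leader} and~\ref{lem:elim}, Lemma~\ref{lem:search} applies with $D=C_0d\min\{d,\Lambda\}$. Together with $\Reg(T)\le T$, this proves Theorem~\ref{thm:upper}.

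\subsection{Lower Bound of Regret}\label{sec:lower}
The hard instances have $m$ groups of items. Within a group, an item is a word of $k$ letters, and each letter is one of $A$ nearly orthogonal vectors in $\mathbb R^b$.
\begin{lemma}\label{lem:hard}
Let $m,k,b,A$ be positive integers with
\[
m\le K,\qquad\min\{m,k\}=1,\qquad mkb\le d-1,\qquad2KA^k\le N .
\]
Suppose that either (i) $A=b\ge2$, or (ii) $2^{12}b\le A\le b^{3/2}/8$. Put $\Gamma=\log(eA/b)$. Then every policy has regret at least $c\min\{T,\sqrt{mk^2b\,\Gamma T}\}$ on some instance with $r_i=1$, $\|x_i\|\le1$ and $\|\theta^*\|\le1$.
\end{lemma}
The proof is in Appendix~\ref{app:hard}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to find admissible parameters with $mkb\ge d/4$ and $k\Gamma\ge c\min\{d,\Lambda\}$. Let $d_0=d-1$ and $M=\lfloor N/(2K)\rfloor$. Then $d_0\ge\max\{2,d/2\}$ and $M\ge\max\{2,N/(4K)\}$. Fix a large universal constant $C_1$.

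\emph{Case 1: $\min\{d,\Lambda\}\le C_1$.} Take $k=1$, $A=b=\min\{M,d_0\}$ and $m=\min\{K,\lfloor d_0/b\rfloor\}$. Then (i) holds, $\Gamma=1$, and $mb\ge\min\{KM,d_0/2\}\ge d/4$.

\emph{Case 2: $\min\{d,\Lambda\}>C_1$ and $M\le d_0^{3/2}/8$.} Take $k=1$, $A=M$,
\[
b=\max\big\{\lceil4M^{2/3}\rceil,\lceil d_0/K\rceil\big\}\le d_0,\qquad m=\lfloor d_0/b\rfloor\le K .
\]
Then $mb\ge d_0/2$ and $A\le b^{3/2}/8$. Since $b\le\max\{5M^{2/3},2d/K\}$,
\[
A/b\ge\min\big\{M^{1/3}/5,\ N/(8d)\big\}\ge\tfrac18e^{(\Lambda-1)/3}.
\]
For large $C_1$, this gives (ii) and $\Gamma\ge c\Lambda$.

\emph{Case 3: $\min\{d,\Lambda\}>C_1$ and $M>d_0^{3/2}/8$.} Take $m=1$. For $1\le k\le\bar k=\lfloor d_0/2^{32}\rfloor$, put $b_k=\lfloor d_0/k\rfloor$ and $A_k=\lfloor b_k^{3/2}/8\rfloor$. Then $kb_k\ge d_0/2$. As $b_k\ge2^{32}$, we have
\[
A_k/b_k\ge\sqrt{b_k}/16\ge\max\{2^{12},A_k^{1/4}\},
\]
so (ii) holds. Choose the largest $k\le\bar k$ with $A_k^k\le M$; the value $k=1$ qualifies. If $k=\bar k$, then $k\Gamma\ge cd$. Otherwise $M<A_{k+1}^{k+1}\le A_k^{2k}$, and $k\Gamma\ge\frac k4\log A_k\ge\frac18\log M\ge c\Lambda$.
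\end{proof}

\section{Conclusion}\label{sec:concl}
For $3\le d\le N$ and $K\le N/4$, the minimax regret of the MNL-Bandit with linear utilities is of order $\min\{T,\sqrt{dT\min\{d,\Lambda\}}\}$ at every horizon, with or without norm constraints. The lower bound needs some restriction on $K$, because for $K=N$ the regret does not grow with the number of items~\cite{cwz}. We have not determined the rate for $N/4<K<N$. Our constants are large and we report no experiments, so a practical algorithm with the same guarantee is another open problem.

\appendix
\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:design}}\label{app:design}
Give inactive items the weight $1/K$. If $E=\{0\}$, give all items this weight and take any $\pi\in\cQ$. Otherwise, for a symmetric positive definite operator $B$ on $E$ and active $i$, let
\[
w_i(B)=\sqrt{\|Bz_i\|^2+K^{-2}},\qquad f(B)=\max_{p\in\cQ}\sum_ip_iw_i(B)-\frac1d\log\det B .
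\]
The function $f$ is convex. Its first term dominates $\max_{p\in\cQ}\sum_ip_i\|Bz_i\|$, which is a norm of $B$. So $f$ tends to infinity as $B$ becomes large or singular, and it has a minimizer $B$. Put $w_i=w_i(B)\ge1/K$.

The maximum in $f$ is a maximum of finitely many smooth convex functions, one for each vertex of $\cQ$. By first-order optimality, some convex combination $\pi$ of the maximizing vertices satisfies
\[
\tfrac12(BG+GB)=B^{-1}/d,\qquad G=\sum\nolimits_i\pi_iz_iz_i^\top/w_i .
\]
Writing this equation in an eigenbasis of $B$ shows that $G=B^{-2}/d$. Hence $z_i^\top G^{-1}z_i=d\|Bz_i\|^2\le dw_i^2$ for active $i$. For every $p\in\cQ$,
\[
\ip pw\le\ip\pi w=\sum_i\pi_i\frac{\|Bz_i\|^2+K^{-2}}{w_i}\le\operatorname{tr}(BGB)+\frac1K\sum_i\pi_i\le2 .
\]
\qed

\subsection{Proof of Lemma~\ref{lem:visit}}\label{app:visit}
Each stage ends almost surely, and stage $j$ is reached with probability at most $4^{1-j}$. So a report is made almost surely. The rate in the first part never exceeds $\frac1{32}\prod_{j\ge1}4^{2^{-j}}=\frac18$.

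(a) The claim is trivial if $u(S)=0$, so assume $u(S)>0$. Let $X=(\rho u(S))^m$, and set $X=0$ when $I=0$ is selected. With $y=\rho u(S)$, Eq.~\eqref{eq:step} shows that the mean of $X$ after a step is
\[
\frac{y}{1+y}\,y^{m-1}+\frac1{1+y}\,y^{m+1}=y^m .
\]
Its mean after the coin toss between two stages is $\frac14(4^{1/m}y)^m=y^m$. Thus $X$ is a nonnegative martingale that starts at $u(S)/32$ and ends at the indicator of $\{I\ne0\}$. Fatou's lemma gives $\Prb(I\ne0)\le u(S)/32$. If $u(S)\le4$, then $X\le1$ and equality holds. By Eq.~\eqref{eq:step}, given the path of $m$, each nonzero outcome equals $i$ with probability $u_i/u(S)$. This proves (a).

(b) All steps have $\rho u(S)\le1/2$. So the number of zero outcomes minus the number of other outcomes has drift at least $1/3$ per step. Stage $j$ starts at $m=2^{j-1}$ and ends with $m\le2^j$. By Wald's identity it takes at most $3\cdot2^{j-1}$ steps in expectation. Likewise, the second part takes at most $3$. The total is at most $\sum_{j\ge1}4^{1-j}\cdot3\cdot2^{j-1}+3=9$.

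(c) In the second part, the same difference is a random walk that moves down with odds $u(S)/2>2$. It ever reaches $+1$ with probability $2/u(S)<1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:ftrl}}\label{app:ftrl}
Let $s_0=K/(2N)$. The point $(s_0,\dots,s_0)$ is interior to $\cP$, and $\Psi$ vanishes there. Since $\phi'$ tends to $-\infty$ at $0$ and to $+\infty$ at $1$, each $p^l$ lies in $(0,1)^N$.

\emph{Size of the regularizer.} We have
\[
\phi(0)\le\int_0^{s_0}\frac{dy}{1-y}\le\frac KN,\qquad\phi(1)=\int_{s_0}^1\frac{dy}{y\gamma(y)} .
\]
Let $s_1=K/(2\max\{K,d\})\in[s_0,1/2]$. In the second integral, $[s_0,s_1]$ contributes at most $\Lambda-1$ and $[1/2,1]$ contributes at most $1$. The range $[s_1,1/2]$ is nontrivial only if $d>K$. There $\gamma(y)\ge\sqrt{yd/(2K)}$, so it contributes at most $2\sqrt{2K/(ds_1)}=4$. Hence $\phi(1)\le\Lambda+4$. Applying Eq.~\eqref{eq:design} to $p^*$ and to $(K/N,\dots,K/N)$ gives
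\[
\eta\Psi(p^*)\le2(\Lambda+4)+2\le12\Lambda .
\]

\emph{One coordinate.} Let $D_\phi(s',s)=\phi(s')-\phi(s)-\phi'(s)(s'-s)$. We claim that for $s\in(0,1)$ and $3\gamma(s)|y|\le1$,
\begin{equation}\label{eq:coord}
\max_{s'\in[0,1]}\big\{(s'-s)y-D_\phi(s',s)\big\}\le\tfrac32a(s)\gamma(s)y^2 .
\end{equation}
The interval $|s'-s|\le a(s)$ lies in $(0,1)$. On it $a(s')\le2a(s)$, so $\phi''(s')\ge1/(3a(s)\gamma(s))$. The objective is concave. Its derivative is at most $y-1/(3\gamma(s))\le0$ at the right end of the interval, and is similarly nonnegative at the left end. So the maximum is attained in the interval. There the objective is at most $(s'-s)y-(s'-s)^2/(6a(s)\gamma(s))$, and Eq.~\eqref{eq:coord} follows.

\emph{Summation.} Let $\Phi(U)=\max_{p\in\cP}\{\ip pU-\Psi(p)\}$ and $U^l=\sum_{k\le l}g^k$. First-order optimality of $p^l$ gives, for every $p\in\cP$,
\[
\ip p{U^{l-1}}-\Psi(p)\le\Phi(U^{l-1})-\frac1\eta\sum_jw_jD_\phi(p_j,p^l_j).
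\]
Add $\ip p{g^l}$ to both sides and apply Eq.~\eqref{eq:coord} with $y=\eta g^l_j/w_j$. This yields
\[
\Phi(U^l)\le\Phi(U^{l-1})+\ip{p^l}{g^l}+\tfrac32\eta\,Q_{p^l}(g^l).
\]
Sum over $l\le\tau$, and use $\Phi(0)=0$ and $\Phi(U^\tau)\ge\ip{p^*}{U^\tau}-\Psi(p^*)$. \qed

\subsection{Proof of Lemma~\ref{lem:elim}}\label{app:elim}
We may assume $n\ge d^2$, so that $d/\sqrt n\le\epsilon_J<2d/\sqrt n$. Let the learner run without interruption. Call phase $k$ \emph{bad} if $|\ip p{\hat u-u}|>\epsilon_kF/16$ for some $p\in\cQ_k$.

\emph{Probability of a bad phase.} Condition on the earlier phases. Let $\theta$ be the projection of $\theta^*$ onto the current space $E$, and write $\|y\|_G^2=y^\top Gy$. The vectors $\xi$ of the phase are i.i.d.\ with mean $G^{-1}\sum_i\pi_iu_iz_i/w_i=\theta$. By Eq.~\eqref{eq:design}, $\|\xi\|_G\le\sqrt d\sum_iY_i$. A geometric variable with mean $y\le F$ has fourth moment $y+14y^2+36y^3+24y^4\le75F^4$. Therefore $\E\|\xi-\theta\|_G^4\le Cd^2F^4$. Expanding the fourth power of the average gives
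\[
\E\|\hat\theta-\theta\|_G^4\le3m_k^{-2}\,\E\|\xi-\theta\|_G^4\le Cd^2F^4/m_k^2 .
\]
For $p\in\cQ_k$, Eq.~\eqref{eq:design} also gives
\[
|\ip p{\hat u-u}|\le\sum\nolimits_ip_iw_i\sqrt d\,\|\hat\theta-\theta\|_G\le2\sqrt d\,\|\hat\theta-\theta\|_G .
\]
Since $m_k\epsilon_k^2\ge d^22^{2(J-k)/3}$, Markov's inequality shows that
\begin{equation}\label{eq:bad}
\Prb(\text{phase $k$ is bad})\le\frac{Cd^4}{m_k^2\epsilon_k^4}\le C\,2^{-4(J-k)/3}.
\end{equation}

\emph{Accuracy of the polytopes.} We claim that if no phase before $k$ is bad, then $p^*\in\cQ_k$ and $u^*-\ip pu\le\epsilon_kF$ for all $p\in\cQ_k$. This is clear for $k=0$. Suppose it holds for $k$ and phase $k$ is not bad. Then $|\hat u^*-u^*|\le\epsilon_kF/16$, so $\max\{1,\hat u^*\}$ is within $F/16$ of $F$. As $\ip{p^*}{\hat u}\ge\hat u^*-\epsilon_kF/8$, the point $p^*$ is kept. Every $p\in\cQ_{k+1}$ satisfies
\[
u^*-\ip pu\le\epsilon_kF/8+17\epsilon_kF/64\le\epsilon_{k+1}F,
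\]
which proves the claim.

\emph{Summation.} The polytopes are nested. If $k$ is the first bad phase, all later designs therefore have $u^*-\ip\pi u\le\epsilon_kF$. The learner has at least $m_J=n$ epochs, and the first $n$ of them cover the first $n$ rounds. By Lemma~\ref{lem:cost} and Eq.~\eqref{eq:bad},
\[
\Sh(\lambda,n)\le\sum_{k=0}^J\Big(m_k+Cn2^{-4(J-k)/3}\Big)\epsilon_k\le2+Cn\epsilon_J\sum_{s\ge0}2^{-s/3}\le Cd\sqrt n .
\]
\qed

\subsection{Proof of Lemma~\ref{lem:hard}}\label{app:hard}
\emph{Letters.} We need a set $\mathcal V$ of $A$ nonnegative unit vectors in $\mathbb R^b$ with pairwise inner products at most $\min\{1/2,4/\sqrt b\}$. In case (i), take the standard basis. In case (ii) we have $b\ge2^{30}$, and we follow~\cite{devore}. Let $q$ be the largest power of two with $q^2\le b$, so that $q>\sqrt b/2$. Take the normalized indicator vectors of the graphs, in $\mathbb F_q^2$, of polynomials of degree at most two. There are $q^3\ge A$ of them. Two graphs share at most two points, so the inner products are at most $2/q$.

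\emph{Instances.} Use one common coordinate, and a separate block of $b$ coordinates for each group $j\le m$ and position $s\le k$. For each group $j$ and word $\alpha\in\mathcal V^k$, create $\lceil K/m\rceil$ identical items. Their feature vector is $1/\sqrt2$ in the common coordinate, $\alpha_s/\sqrt{2k}$ in block $(j,s)$ for each $s$, and zero elsewhere. It has norm one. This uses at most $2KA^k\le N$ items, and the remaining items get the zero vector. All rewards are $1$. Set
\[
c_1=1/160,\qquad\Delta=\min\Big\{1,\ c_1\sqrt{mk^2b\,\Gamma/T}\Big\}.
\]
Draw secret letters $\omega_{j,s}\in\mathcal V$ independently and uniformly. Let $\theta^*$ be $1/(\sqrt2K)$ in the common coordinate and $\Delta\omega_{j,s}/(\sqrt{2k}\,K)$ in block $(j,s)$. Then $\|\theta^*\|^2=(1+m\Delta^2)/(2K^2)\le1$. An item of group $j$ with word $\alpha$ has utility
\[
\frac1{2K}\Big(1+\frac\Delta k\sum_s\ip{\alpha_s}{\omega_{j,s}}\Big)\in\Big[\frac1{2K},\frac1K\Big].
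\]

\emph{Regret in terms of counts.} Call such an item \emph{correct at $s$} if $\alpha_s=\omega_{j,s}$. At least $K$ items are correct at every position, so $v(S^*)=(1+\Delta)/2$. If a feasible $S$ has $n_s$ items that are correct at $s$, then
\[
v(S^*)-v(S)\ge\frac\Delta{4k}\sum_s(1-n_s/K).
\]
Also $R(S)=v(S)/(1+v(S))$, and this function has slope at least $1/4$ on $[0,1]$. Let $C_{j,s}$ count the offers, over all $T$ rounds, of items of group $j$ that are correct at $s$. Averaged over the secret letters, the regret is at least
\[
\frac\Delta{16k}\sum_s\Big(T-\frac1K\sum_j\E C_{j,s}\Big).
\]
It remains to show that $\sum_j\E C_{j,s}\le\frac34KT$ for every $s$. The average regret is then at least $\Delta T/64$, which proves the lemma.

\emph{Changing one letter.} Fix $(j,s)$ and condition on all other secret letters. Let $\Prb_\omega$ be the law of the interaction when $\omega_{j,s}=\omega$. Let $\Prb_0$ be the law when $\omega_{j,s}$ is replaced by the zero vector. For two positive utility vectors $v,v'$ on $S$, the inequality $\log y\le y-1$ bounds the divergence between the choice distributions by
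\[
\sum_{i\in S}\frac{v_i}{1+v(S)}\log\frac{v_i}{v_i'}+\log\frac{1+v'(S)}{1+v(S)}\le\sum_{i\in S}\frac{(v_i-v_i')^2}{v_i'} .
\]
Items with zero features play no role. Hence each offer of an item of group $j$ with word $\alpha$ adds at most $\zeta\ip{\alpha_s}\omega^2$ to the divergence between $\Prb_0$ and $\Prb_\omega$, in either direction, where $\zeta=\Delta^2/(2Kk^2)$. Other items add nothing. With $W=KT/m$ we have
\begin{equation}\label{eq:zeta}
\zeta W/b\le c_1^2\Gamma/2 .
\end{equation}

Let $Z$ count all offers of items of group $j$, and let $Z_\omega$ count those with $\alpha_s=\omega$. Then $Z_\omega\le2W$. For $k=1$ this follows from the number of copies, and for $m=1$ from the capacity. Stop the history in the first round whose subset takes the count of group $j$ above $16W$, after the subset is selected and before the user chooses. Let $\bar Z\le16W$ and $\bar Z_\omega$ be the counts over the completed rounds. Then
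\begin{equation}\label{eq:trunc}
Z_\omega\le\bar Z_\omega+2W\,\mathbb I(Z>16W)\le\bar Z_\omega+Z/8 .
\end{equation}
Below, $\E$ averages $\E_\omega$ over $\omega\in\mathcal V$.

\emph{Case (i).} By the chain rule, the stopped histories satisfy $\KL(\Prb_0\|\Prb_\omega)\le\zeta\E_0\bar Z_\omega$. By Eq.~\eqref{eq:zeta}, the average of this over $\omega$ is at most $16\zeta W/b\le8c_1^2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $2c_1$. Using this twice,
\[
\frac1A\sum_\omega\E_\omega\bar Z_\omega\le\tfrac12\E_0\bar Z+4c_1W\le\tfrac12\E Z+20c_1W .
\]
With Eq.~\eqref{eq:trunc}, this gives $\E C_{j,s}\le\frac58\E Z+\frac18W$.

\emph{Case (ii).} Let $\mathcal E_\omega=\{\bar Z_\omega>W/b\}$. At most $16b$ of these events occur together, so the average of $\Prb_0(\mathcal E_\omega)$ is at most $16b/A$. For a given $\omega$, stop the history also when the selected subset takes the count of the letter $\omega$ above $W/b$. This shorter history determines $\mathcal E_\omega$, and by the chain rule and Eq.~\eqref{eq:zeta} it satisfies
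\[
\KL(\Prb_\omega\|\Prb_0)\le\zeta\Big(\frac Wb+16W\cdot\frac{16}b\Big)\le\frac\Gamma{16}.
\]
Let $\bar P$ be the average of $\Prb_\omega(\mathcal E_\omega)$. Data processing and the joint convexity of the binary divergence give
\[
\bar P\log\frac A{16b}-\log2\le\frac\Gamma{16}.
\]
Since $A/b\ge2^{12}$, we have $\log(A/(16b))\ge\max\{\Gamma/2,8\log2\}$. Hence $\bar P\le1/4$. With Eq.~\eqref{eq:trunc},
\[
\E C_{j,s}\le W/b+2W\bar P+\tfrac18\E Z\le\tfrac18\E Z+\tfrac58W .
\]

In both cases, average over the other secret letters and sum over the $m$ groups. The counts $Z$ of the groups add up to at most $KT$, and $mW=KT$. Thus $\sum_j\E C_{j,s}\le\frac34KT$. \qed

\end{document}
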